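\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Short Proof of Resilience Against Collusion\\ in Identical Singleton Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Resilience Against Collusion}
\institute{}
\maketitle

\begin{abstract}
We consider finite singleton congestion games with unweighted agents, arbitrary access constraints, and one strictly increasing cost function common to all resources. Caskurlu, Ekici and Kizilkaya proved that, for any partition of the agents into coalitions, some outcome admits no weakly improving deviation by $(i)$ a single agent, $(ii)$ the grand coalition, or $(iii)$ a coalition of the partition. We give a short, self-contained proof of this theorem. It suffices to minimize the number of pairs of agents that share a resource, breaking ties by the number of such pairs that lie within a coalition. The verification takes one counting lemma and one exchange along a path.
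\end{abstract}

\section{Introduction}

Congestion games \cite{Rosenthal} are the standard model of multi-agent systems in which the users of a shared facility slow one another down. This paper concerns one of their most basic subclasses. In an \emph{identical singleton congestion game} (ISCG), each agent picks one of the resources she has access to, and she cares only about how many agents use it. Motivated by collision avoidance among robots, Caskurlu, Ekici and Kizilkaya \cite{CEK} showed that these games always have an outcome that withstands three kinds of deviation at once.

Their proof is the only one we know of. It introduces three kinds of sorted vectors and two dominance relations, and it rests on three lemmas. It repeatedly rewrites both a deviation and the access constraints of the game, and then matches resources one congestion level at a time. We show that the rewriting and the level-by-level analysis can both be dropped.

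The idea is to score a coalition by the sum of the \emph{factorials} of its members' loads. When the coalition shifts one unit of load from one resource to another, the change in this score and the change in a simple count of collisions are governed by the same comparison between the two resources. A standard exchange argument then handles all other deviations.

\paragraph{Our Results.}
A deviation is \emph{weakly improving} if it hurts no member of the deviating coalition and helps at least one. Given an ISCG and a partition of its agents, we reprove that some outcome satisfies the following three axioms of \cite{CEK}.
\begin{description}
\item[(A1)] No single agent has a weakly improving deviation (\textbf{Nash equilibrium}).
\item[(A2)] The set of all agents has none (\textbf{Pareto efficiency}).
\item[(A3)] No coalition of the partition has one (\textbf{partition equilibrium}).
\end{description}
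The existence statement is exactly that of \cite[Theorem 1]{CEK}; our contribution is the proof, which uses no outside result. As a by-product, such an outcome can be found in polynomial time by one minimum-cost flow computation.

\paragraph{Related Work.}
Partition equilibria were introduced by Feldman and Tennenholtz \cite{FT} for resource selection games, where access is unrestricted but cost functions may differ. With increasing costs, those games always have an outcome satisfying \textbf{A1} and \textbf{A3} \cite{ACH}. All three axioms can be met there when the resources are identical, but not in general \cite{Social}.

The closest work is \cite{CEK}. We take from it the plan of balancing the loads first and the coalitions second, and the use of chains of moving agents. Our factorial score is a numerical substitute for its lexicographic comparison of a coalition's loads.

The other ingredients also have precedents. Up to an additive constant, our first objective is Rosenthal's potential \cite{Rosenthal} for linear costs. The sum of our two objectives is an exact potential for coalitions that minimize their total linear cost, a setting in which such potentials are due to Fotakis, Kontogiannis and Spirakis \cite{FKS}. Exchanging along a path is familiar from optimal semi-matchings \cite{HLLT}, and it reflects the fact that local optima of separable convex functions over polymatroid bases are global \cite{Groenevelt,FM}. Choosing a deviation closest to the given outcome is a standard device, used for coalitions in \cite[Lemma A.1]{KS}.

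\medskip
Section~\ref{sec:model} defines the game and proves the counting lemma. Section~\ref{sec:main} proves the theorem and then illustrates the choices made in the proof.

\section{The Model and the Preliminaries}
\label{sec:model}

An ISCG consists of a set $N=\{1,\dots,n\}$ of agents, a finite set $M$ of resources, and, for each $i\in M$, the set $f_i\subseteq N$ of agents with access to $i$. Every agent has access to some resource. An \emph{allocation} $a$ gives each agent $j$ a resource $a(j)$ to which she has access; thus all our allocations are feasible in the sense of \cite{CEK}. We write $a_i$ for the set of agents on resource $i$, and $\ell_j(a)=|a_{a(j)}|$ for the \emph{load} of agent $j$. Since all resources have the same strictly increasing cost function, each agent simply prefers a smaller load.

A \emph{coalition} is a nonempty set $c\subseteq N$. A \emph{$c$-deviation} from $a$ is an allocation $b$ with $b(j)=a(j)$ for all $j\notin c$. Coalition $c$ \emph{blocks} $a$ if some $c$-deviation $b$ satisfies $\ell_j(b)\le \ell_j(a)$ for all $j\in c$, with strict inequality for at least one $j\in c$. For a partition $C$ of $N$, the axioms \textbf{A1}, \textbf{A2} and \textbf{A3} say that $a$ is not blocked by a singleton, by $N$, or by a coalition in $C$, respectively.

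Fix a partition $C$. We compare pairs of integers lexicographically, writing $\prec$ and $\preceq$, and use the following notions.

\medskip
\noindent -- A \emph{collision} is an unordered pair of agents on the same resource. It is \emph{internal} if both belong to the same coalition of $C$. Let $P(a)$ be the number of collisions under $a$, let $Q(a)$ be the number of internal ones, and put
\[
\Phi(a)=\bigl(P(a),Q(a)\bigr).
\]

\noindent -- The \emph{score} of a coalition $c\in C$ is
\[
W_c(a)=\sum_{j\in c}\ell_j(a)!=\sum_{i\in M}|c\cap a_i|\cdot|a_i|!\,.
\]

\noindent -- With $c$ understood, the \emph{rank} of a set $S\subseteq N$ is $r(S)=(|S|,\,|c\cap S|)$. Note that $S\subseteq T$ implies $r(S)\preceq r(T)$.

\medskip
\noindent -- A \emph{transfer from $p$ to $q$} is a $c$-deviation in which the number of members of $c$ falls by one on resource $p$, rises by one on resource $q$, and stays the same on all other resources. Several agents may move in a transfer.

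\begin{example}\label{ex:running}
Take seven agents with access to all of three resources. Let $C$ consist of $c=\{1,2,3\}$ and four singletons, and let $a=(\{1,2,3\},\{4,5\},\{6,7\})$. Then $\Phi(a)=(5,3)$ and $W_c(a)=18$. Moving agent 2 to resource 2 is a transfer $a'$ with $r(a'_2)=(3,1)\prec(3,3)=r(a_1)$. It lowers both quantities: $\Phi(a')=(5,1)$ and $W_c(a')=10$. \hfill$\Diamond$
\end{example}

In general, a transfer is judged by comparing its destination afterwards with its origin beforehand.

\begin{lemma}\label{lem:transfer}
Let $c\in C$, and let $a'$ arise from an allocation $a$ by a transfer from $p$ to $q$.

\noindent (a) If $r(a'_q)\prec r(a_p)$, then $\Phi(a')\prec\Phi(a)$.

\noindent (b) If $r(a'_q)\preceq r(a_p)$, then $W_c(a')\le W_c(a)$.
\end{lemma}

\begin{proof}
Both $\Phi$ and $W_c$ are sums over the resources. With the agents outside $c$ fixed, the term of a resource depends only on how many members of $c$ use it. Suppose that a member joins a resource and brings its rank to $(k,x)$, where $1\le x\le k$. This creates $k-1$ collisions, of which $x-1$ are internal, and it raises the resource's term in $W_c$ by
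\[
g(k,x)=x\cdot k!-(x-1)\cdot(k-1)!\,.
\]
Removing a member from a resource of rank $(k,x)$ has the opposite effect. Hence
\[
\Phi(a')-\Phi(a)=r(a'_q)-r(a_p),\qquad
W_c(a')-W_c(a)=g(r(a'_q))-g(r(a_p)).
\]
The first identity gives (a). The second gives (b), because $g$ respects the lexicographic order: it is nondecreasing in $x$, and $k!\le g(k,x)\le k\cdot k!<(k+1)!$. \qed
\end{proof}

\section{The Main Result}
\label{sec:main}

We now prove the theorem of \cite{CEK}, with an explicit choice of allocation.

\begin{theorem}\label{thm:main}
For every ISCG and every partition $C$ of its agents, some allocation is at once a Nash equilibrium, Pareto efficient, and a partition equilibrium for $C$. Indeed, every allocation that lexicographically minimizes $\Phi$ has these three properties.
\end{theorem}

\begin{proof}
Let $a$ minimize $\Phi$ over the finite, nonempty set of allocations. In particular, $a$ minimizes $P$.

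\medskip
\noindent\textbf{A1 and A2.} Agent $j$ takes part in $\ell_j-1$ collisions. So an agent who lowers her load by moving alone also lowers $P$. Likewise $\sum_{j\in N}\ell_j=n+2P$, so a Pareto improvement lowers $P$. Neither is possible at $a$.

\medskip
\noindent\textbf{A3.} Suppose that $c\in C$ blocks $a$. Then some $c$-deviation $b$ has $W_c(b)<W_c(a)$. Among all $c$-deviations satisfying this inequality, weakly improving or not, choose $b$ with the fewest \emph{movers}, that is, agents $j$ with $b(j)\ne a(j)$.

Draw an arc from $a(j)$ to $b(j)$ for each mover $j$. There is at least one arc. There is no directed cycle, since sending the movers of a cycle back would keep all ranks, and hence $W_c$, unchanged while leaving fewer movers. Take a longest directed path, say from $p$ to $q$. Then no arc enters $p$ and no arc leaves $q$.

Let $a'$ arise from $a$ by carrying out only the moves on this path, and let $b'$ arise from $b$ by undoing only these moves. Both are allocations, since each agent $j$ uses $a(j)$ or $b(j)$. The first change is a transfer from $p$ to $q$, and the second is a transfer from $q$ to $p$. No mover enters $p$, so $b'_p\subseteq a_p$. No mover leaves $q$, so $a'_q\subseteq b_q$. Therefore
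\[
r(b'_p)\ \preceq\ r(a_p)\ \preceq\ r(a'_q)\ \preceq\ r(b_q),
\]
where the middle inequality holds by Lemma~\ref{lem:transfer}(a) and the minimality of $\Phi(a)$. Lemma~\ref{lem:transfer}(b), applied to the transfer that turns $b$ into $b'$, now gives
\[
W_c(b')\le W_c(b)<W_c(a).
\]
But $b'$ is a $c$-deviation from $a$ with fewer movers than $b$, a contradiction. \qed
\end{proof}

This completes the proof; the rest of the paper is commentary. The first example shows why ties must be broken, and why we extract a path instead of comparing $\Phi(a)$ with $\Phi(b)$ directly.

\begin{example}
In Example~\ref{ex:running}, the allocation $a$ minimizes $P$. Yet $c$ blocks it by deviating to $b=(\{1\},\{2,4,5\},\{3,6,7\})$, which changes the members' loads from $(3,3,3)$ to $(1,3,3)$. Moreover, $\Phi(b)=(6,0)\succ(5,3)=\Phi(a)$. So a weakly improving deviation may raise $\Phi$, which is therefore not a potential for such deviations. \hfill$\Diamond$
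\end{example}

The next example shows that the score cannot be replaced by the plain sum of loads, and that $\Phi$ cannot be replaced by the coalitional potential $P+Q$.

\begin{example}
Take two resources and six agents. The members of $c=\{1,2,3\}$ have access to both resources. The other three agents are singleton coalitions confined to resource 2. The only Nash equilibrium puts all of $c$ on resource 1. Moving one member to resource 2 changes the members' loads from $(3,3,3)$ to $(2,2,4)$. Their sum falls from 9 to 8, whereas $W_c$ rises from 18 to 28. The value of $P+Q$ also falls from 9 to 8, so no minimizer of $P+Q$ satisfies \textbf{A1}. \hfill$\Diamond$
\end{example}

The Appendix records two by-products. A minimizer of $\Phi$ can be computed in polynomial time, and our argument for \textbf{A3} also applies to the allocations selected in \cite{CEK}.

\appendix
\section*{Appendix}

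Nothing below is needed for Theorem~\ref{thm:main}.

\medskip
\noindent\underline{\textit{Computing a minimizer of $\Phi$:}}

\smallskip
\noindent
Since $0\le Q<n^2$, it suffices to minimize $n^2P+Q$. We use the usual encoding of convex costs by parallel arcs. Build a network in which every agent supplies one unit of flow to a common sink, with the following arcs of capacity one:
\begin{itemize}
\item[--] an arc of cost $0$ from agent $j$ to a node $(c,i)$, whenever $j\in c\in C$ and $j\in f_i$;
\item[--] $n$ parallel arcs from each $(c,i)$ to resource $i$, of costs $0,1,\dots,n-1$;
\item[--] $n$ parallel arcs from each resource to the sink, of costs $0,n^2,\dots,(n-1)n^2$.
\end{itemize}
Every integral flow determines an allocation, and every allocation $a$ arises in this way. The cheapest flow for $a$ fills parallel arcs in order of cost, so it costs
\[
\sum_{c\in C}\sum_{i\in M}\binom{|c\cap a_i|}{2}+n^2\sum_{i\in M}\binom{|a_i|}{2}=Q(a)+n^2P(a).
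\]
An integral minimum-cost flow can be found in polynomial time \cite{AMO}.

\medskip
\noindent\underline{\textit{The allocations selected in \cite{CEK}:}}

\smallskip
\noindent
That paper selects an allocation that is undominated in the following relation, where vectors are sorted decreasingly and compared lexicographically. One allocation dominates another if its vector $(|a_i|)_{i\in M}$ is smaller. It also dominates if these vectors tie, no vector $(|c\cap a_i|)_{i\in M}$ with $c\in C$ is larger, and at least one is smaller.

Our proof of \textbf{A3} uses the choice of $a$ only to exclude a transfer with $r(a'_q)\prec r(a_p)$. In such a transfer, either $|a_p|\ge|a_q|+2$, or $|a_p|=|a_q|+1$ and $|c\cap a_p|\ge|c\cap a_q|+2$. In the first case the sorted vector of resource sizes decreases. In the second case the sorted vector of $c$ decreases and all the other sorted vectors are unchanged. Either way $a'$ dominates $a$, so the same proof shows that every undominated allocation satisfies \textbf{A3}.

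\end{document}
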